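\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Op}{O_{\prec}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Sharp Dimension Thresholds for the Weighted Bootstrap of Generalized Empirical Likelihood Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many moment conditions the weighted bootstrap for generalized empirical likelihood (GEL) can handle. The data are $n$ copies of a $d$-dimensional vector whose standardized projections have bounded moments; neither symmetry nor independence of coordinates is assumed. With Rademacher weights, the bootstrap for empirical likelihood is consistent for all such distributions if and only if $d=o(n^{6/7})$. The threshold falls to $n^{2/3}$ if any other weights are used, or if empirical likelihood is replaced by exponential tilting or continuous updating. In general, each smooth criterion has a computable order $k$, and its threshold under Rademacher weights is $n^{(4k+2)/(4k+3)}$. A criterion of infinite order yields a corrected bootstrap that is consistent for every GEL statistic up to $d=n^{1-\varepsilon}$. When $d$ is proportional to $n$, no procedure has this property.
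\end{abstract}

\section{Introduction}

The bootstrap of \cite{Efron} is often used where the chi-square approximation is in doubt, and a test of many moment conditions is a leading example. Let $Z_1,\dots,Z_n$ be i.i.d.\ vectors in $\mathbb R^d$. The generalized empirical likelihood (GEL; \citealp{Smith}) statistic for the hypothesis $E[Z_1]=0$ is
\begin{align}\label{eq:T}
T_n=2\sup_{\lambda}\sum_{i=1}^n\{s(\lambda^TZ_i)-s(0)\},
\end{align}
where $s$ is a concave criterion. The family contains empirical likelihood (EL; \citealp{Owen}), exponential tilting (ET) and continuous updating (CUE). \cite{Pouzo} proposed to approximate the null distribution of $T_n$ by the conditional distribution of
\begin{align}\label{eq:Tstar}
T_n^*=2\sup_{\lambda}\sum_{i=1}^n\{s(\lambda^T\omega_iZ_i)-s(0)\},
\end{align}
where the $\omega_i$ are independent weights with mean zero and variance one. He established consistency for $d=o(n^{1/4})$, and asked which weights one should use and whether some of them give refinements.

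In this paper we find the exact range of validity of this procedure, and thereby answer both questions. The range depends on the weights and on the criterion jointly. Every combination works for $d=o(n^{2/3})$. For EL with Rademacher weights the sharp condition is
\[
d=o(n^{6/7}),
\]
and the gain is lost under any change of weights, and under a change from EL to ET or CUE. The exponents $2/3$ and $6/7$ begin a sequence $2/3,\,6/7,\,10/11,\dots$, and we identify the exponent of every smooth criterion. We also give a correction that makes the bootstrap consistent for every GEL statistic up to $d=n^{1-\varepsilon}$.

These questions matter because the number of moment conditions is often large. In the panel model of \cite{AB}, for instance, it grows with the square of the number of periods. The results also give a new reason to prefer EL within the GEL family: random sign changes calibrate it far beyond $n^{2/3}$, although they erase the skewness of the data.

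The usual proof strategy replaces $T_n$ by a quadratic form up to an error $o_P(\sqrt d)$. In our range the difference between the two is larger than that, but it is nearly deterministic. The problem is therefore to compare the means of $T_n$ and $T_n^*$ with precision $o(\sqrt d)$. We interpolate between the laws of $Z_1$ and $\omega_1Z_1$ and compute the effect of adding one observation. The main step shows that the Lagrange multiplier, evaluated at a fresh observation, is conditionally Gaussian with an error small enough to be summed $n$ times. This gives a closed system of equations, which we solve to any order in $d/n$. The leave-one-out expansion and the form of the system come from the work of \cite{EKetal} and \cite{EK} on robust regression with independent coordinates or scale mixtures of them. The Gaussian approximation uses a covariance identity in the spirit of \cite{Chatterjee}. What we add is a proof that requires no such model and is accurate at the scale of the fluctuations of $T_n$.

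Several papers study the chi-square approximation with increasing dimension. \cite{DIN} treat GEL specification tests. For EL, \cite{HMV} allow $d=o(n^{1/3})$ and \cite{CPQ} approach $n^{1/2}$. Recently \cite{ShenXu} reached $d=o((n/\log n)^{2/3})$ for data with sub-Gaussian projections. In parametric models the exponent $2/3$ goes back to \cite{Portnoy}; \cite{He} show for Gaussian likelihood ratio tests that it is sharp, and that Bartlett correction raises it to $4/5$. For the CUE statistic, limit theorems with $d$ proportional to $n$ are available under independent coordinates \citep{PanZhou} or symmetry \citep{BootLig}.

On the bootstrap side, \cite{SZ} treat likelihood ratios when $d^3/n$ is small, and \cite{FangKoike} reach $d=o(n)$ for quadratic forms with a known weighting matrix. The obstruction we find is absent from the latter problem. In fixed dimension, the merits of Rademacher weights were pointed out by \cite{DF}, and the higher order properties of EL by \cite{DHR} and \cite{NS}. The idea of designing a criterion through its Taylor coefficients appears in \cite{Corcoran}.

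\medskip
\textbf{Organization of the Paper.} Section \ref{sec:pre} states the assumptions and defines the order of a criterion. Section \ref{sec:main} contains the main theorem and its complements. Section \ref{sec:app} allows for estimated parameters. Section \ref{sec:proof} proves the theorems of Section \ref{sec:main}, and Section \ref{sec:disc} concludes. The remaining proofs are in the appendix.

\medskip
\textbf{Notation.} $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_*$ the nuclear norm. $N$ is a standard normal variable and $\Phi$ its distribution function. Subscripts $\xi$ and $\tau$ denote partial derivatives. $P^*$ is probability given the data, and $Z$ is a generic copy of $Z_1$.

\section{Preliminaries}\label{sec:pre}

The dimension and the law of the data may change with $n$.

\begin{assumption}\label{a:data}
(i) $Z_1,\dots,Z_n$ are i.i.d.\ with mean zero and positive definite covariance $\Sigma_n$. For each $p$ there is a constant $C_p$ such that $E|w^T\Sigma_n^{-1/2}Z|^p\le C_p$ for all $n$ and all unit vectors $w$. (ii) For some $\varepsilon>0$, $n^{\varepsilon}\le d\le n^{1-\varepsilon}$.
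\end{assumption}

Both $T_n$ and $T_n^*$ are invariant under invertible linear maps of the data, so from now on $\Sigma_n=I$.

\subsection{Discussion of Assumption \ref{a:data}}

Part (i) is weaker than sub-Gaussianity of the projections, and it does not force $\|Z\|$ to concentrate. It holds for instrumental variable moments $Z=eW$ if the standardized projections of $W$ have bounded moments, the conditional moments of $e$ are bounded, and its conditional variance is bounded below. It also holds if the coordinates of $Z$ are polynomials of bounded degree in a log-concave vector \citep{CW}. This covers the moments of \cite{AB} when the outcomes are jointly log-concave. It excludes spline and Fourier bases of increasing size, which \cite{Pouzo} allows. The lower bound on $d$ in part (ii) is a convenience; all thresholds lie well above it.

\subsection{The Criterion and Its Order}

\begin{assumption}\label{a:s}
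$s$ is concave on an open interval containing $0$ and infinitely differentiable near $0$, with $s'(0)=s''(0)=-1$.
\end{assumption}

The suprema in \eqref{eq:T} and \eqref{eq:Tstar} run over those $\lambda$ for which all $n$ arguments lie in this interval. Put $\ell(u)=s(-u)-s(0)$ and $f=\ell'$, with Taylor series
\[
f(u)=1-u+a_2u^2+a_3u^3+\cdots.
\]
Then $f(u)$ equals $1/(1+u)$ for EL, $e^{-u}$ for ET and $1-u$ for CUE. Define $\psi(\xi,\tau)$ near the origin by
\begin{align}\label{eq:psi}
\psi=f(\xi+\tau\psi).
\end{align}
By Lagrange inversion its Taylor series is $\sum_{j\ge0}\tau^j\partial_\xi^j\{f(\xi)^{j+1}\}/(j+1)!$. Substituting $\xi=\sqrt\tau N$ and taking expectations term by term, we obtain two formal power series:
\begin{align*}
\Psi_1(\tau)&=E[\psi(\sqrt\tau N,\tau)]-1=\sum_{j\ge1}p_j\tau^j,\\
\Psi_2(\tau)&=E[(\psi^2+\psi_\xi)(\sqrt\tau N,\tau)]=\sum_{j\ge0}q_j\tau^j.
\end{align*}
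The first coefficients are
\[
q_0=0,\qquad p_1=a_2-1,\qquad q_1=3a_3+4a_2,\qquad p_2=3a_4+3a_3-2a_2+1.
\]
The \emph{order} of $s$ is the smallest $k\ge0$ with $(p_{k+1},q_k)\neq(0,0)$, and is infinite if there is none. CUE and ET have order $0$, with $p_1=-1$ and $p_1=-1/2$. EL has order $1$, with $(p_2,q_1)=(-1,1)$.

Every order occurs. Indeed, the series for $\psi$ shows that $p_j-(2j-1)!!\,a_{2j}$ is a polynomial in $a_2,\dots,a_{2j-1}$, and that $q_j-(2j+1)!!\,a_{2j+1}$ is a polynomial in $a_2,\dots,a_{2j}$. Hence the equations $p_1=0$, $q_1=0$, $p_2=0,\dots$ can be solved one after another. Their unique solution begins
\[
f(u)=1-u+u^2-\tfrac43u^3+\tfrac53u^4+\cdots.
\]
By Borel's lemma some smooth function has this Taylor series. It is decreasing near $0$, so it defines a criterion $s_\infty$ of infinite order.

\subsection{The Bootstrap Weights}

\begin{assumption}\label{a:w}
The weights are i.i.d.\ and independent of the data. Their law does not depend on $n$, and has mean zero, variance one and finite moments of all orders.
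\end{assumption}

Rademacher weights take the values $\pm1$. They are the only ones with $E\omega^4=1$.

\section{The Main Result}\label{sec:main}

Let $\mathbb K_n=\sup_{r}|P^*(T_n^*\le r)-P(T_n\le r)|$. The bootstrap is \emph{consistent} if $\mathbb K_n=o_P(1)$. Let $c_n^*(\alpha)$ be the conditional $(1-\alpha)$-quantile of $T_n^*$. We say that the bootstrap has \emph{shift} $\Delta_n$, a deterministic sequence, if for all $\alpha\in(0,1)$
\begin{align}
\mathbb K_n&=2\Phi\big(|\Delta_n|/\sqrt{8d}\big)-1+o_P(1),\label{eq:shift1}\\
P\big(T_n>c_n^*(\alpha)\big)&=\Phi\big(\Phi^{-1}(\alpha)+\Delta_n/\sqrt{2d}\big)+o(1).\label{eq:shift2}
\end{align}
In that case it is consistent if and only if $\Delta_n=o(\sqrt d)$.

\begin{theorem}\label{t:main}
Suppose Assumptions \ref{a:data} and \ref{a:s} hold, the criterion has finite order $k$, and the weights are Rademacher.

(i) Let $\chi(z)=p_{k+1}\|z\|^{2k+2}+q_k\,z^TE[\|Z\|^{2k}ZZ^T]z$. The bootstrap has shift
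\begin{align}\label{eq:main}
\Delta_n=\frac{\|E[\chi(Z)Z]\|^2}{n^{2k+1}}+o\Big(\frac{d^{2k+2}}{n^{2k+1}}+\sqrt d\Big).
\end{align}

(ii) For a given sequence of dimensions, the bootstrap is consistent for every sequence of laws satisfying Assumption \ref{a:data}(i) if and only if
\[
d=o\big(n^{(4k+2)/(4k+3)}\big).
\]
If $d/n^{(4k+2)/(4k+3)}\to\infty$, there are null distributions with uniformly sub-Gaussian projections under which the rejection probability tends to one.

In particular, the threshold is $n^{6/7}$ for EL and $n^{2/3}$ for ET and CUE.
\end{theorem}

\subsection{Comments and discussion}

\textbf{Heuristics.} At the optimal multiplier, the first order condition reads $\sum_i\psi_iZ_i=0$, where $\psi_i$ is the derivative of $\ell$ at the $i$-th fitted value. It is approximately $\psi(\xi_i,\tau_i)$, where $\xi_i$ is the fitted value computed without observation $i$ and $\tau_i\approx\|Z_i\|^2/n$ is a leverage. Given $Z_i$, the variable $\xi_i$ is roughly $N(0,\tau_i)$. So the average weight of an observation is about $1+\Psi_1(\tau_i)$, and it depends on the length of that observation. If length and direction are correlated, the reweighted moments do not have mean zero, and $T_n$ acquires a noncentrality. Sign changes remove this correlation, so $T_n^*$ misses the noncentrality. They reproduce everything that depends only on $Z_iZ_i^T$.

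The series $\Psi_2$ measures the gap between the variance of $\xi_i$ and $\tau_i$, and it contributes the second term of $\chi$. For EL the linear term of $\Psi_1$ vanishes. The condition $p_1=0$ is $s'''(0)=-2$, which also removes one component of the bias of GEL estimators in \cite{NS}.

\bigskip
\textbf{Choice of Weights.} Other weights change the lengths of the observations, and this has a first order effect.

\begin{theorem}\label{t:weights}
Under Assumptions \ref{a:data}--\ref{a:w} the bootstrap has shift
\[
\Delta_n=p_1^2\{1-(E\omega^3)^2\}\frac{\big\|E[\|Z\|^2Z]\big\|^2}{n}-\frac{q_1}{2}(E\omega^4-1)\frac{E\|Z\|^4}{n}+o\Big(\frac{d^2}{n}+\sqrt d\Big).
\]
Hence it is consistent if $d=o(n^{2/3})$. For EL with weights other than Rademacher this condition is also necessary, whatever the law of the data.
\end{theorem}

For EL, the term $E\|Z\|^4/2$ is familiar from the Bartlett factor of \cite{DHR}. \cite{Pouzo} suggests that matching the Gaussian fourth moment may sharpen his bounds. For EL the moment to aim for is $1$. With Gaussian weights the null rejection probability tends to zero once $d/n^{2/3}\to\infty$.

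\bigskip
\textbf{Nearly Linear Dimension.} Let $T_{n,\infty}$ and $T^*_{n,\infty}$ be the statistics built from $s_\infty$. They serve as a control variate for any other criterion.

\begin{theorem}\label{t:inf}
Under Assumptions \ref{a:data}--\ref{a:w} the bootstrap for $s_\infty$ is consistent. Moreover, for every criterion $s$, the corrected statistic $T_n^\dagger=T_n-T_{n,\infty}+T^*_{n,\infty}$ satisfies
\[
\sup_r|P^*(T_n^\dagger\le r)-P(T_n\le r)|=o_P(1).
\]
\end{theorem}

The test that compares $T_n$ with the quantiles of $T_n^\dagger$ is just the bootstrap test for $s_\infty$. The additional content of the second claim is that these quantiles estimate the true null quantiles of $T_n$. The range cannot be extended to proportional dimension, by this or any other method.

\begin{proposition}\label{p:imp}
Let $T_n$ be the CUE statistic and let $d/n$ converge to a limit in $(0,1/2)$. No estimator $\hat F_n$ satisfies $\sup_r|\hat F_n(r)-P(T_n\le r)|=o_P(1)$ for every sequence of laws obeying Assumption \ref{a:data}(i).
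\end{proposition}

\begin{proof}
See Appendix \ref{app:imp}.
\end{proof}

\section{An application to model specification tests}\label{sec:app}

Let $X_1,\dots,X_n$ be i.i.d.\ and consider the model $E[g(X,\theta_0)]=0$, where $g$ takes values in $\mathbb R^d$ and $\theta_0$ has fixed dimension. Write $T_n(\theta)$ and $T_n^*(\theta)$ for \eqref{eq:T} and \eqref{eq:Tstar} with $Z_i=g(X_i,\theta)$. By invariance we normalize $g$ so that $g(X,\theta_0)$ has identity covariance.

\begin{assumption}\label{a:g}
(i) $Z_i=g(X_i,\theta_0)$ satisfies Assumption \ref{a:data}. (ii) $g$ is twice continuously differentiable in $\theta$ on a fixed ball $\mathcal N$ around $\theta_0$. For each $p$, all indices $j,l$ and all unit vectors $w$,
\[
E|w^T\partial_jg(X,\theta_0)|^p\le C_p,\qquad E\sup_{\theta\in\mathcal N}\|\partial_j\partial_lg(X,\theta)\|^p\le C_pd^{p/2}.
\]
\end{assumption}

\begin{theorem}\label{t:spec}
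Suppose Assumptions \ref{a:s}, \ref{a:w} and \ref{a:g} hold and $\hat\theta=\theta_0+O_P(n^{-1/2})$. Then
\[
T_n(\hat\theta)=T_n(\theta_0)+o_P(\sqrt d),\qquad T_n^*(\hat\theta)=T_n^*(\theta_0)+o_P(\sqrt d).
\]
Consequently Theorems \ref{t:main}(i), \ref{t:weights} and \ref{t:inf} remain true when all statistics are evaluated at $\hat\theta$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:spec}.
\end{proof}

Thus the EL specification test with Rademacher weights has asymptotically exact level with $o(n^{6/7})$ moment conditions, and the parameter need not be re-estimated in the bootstrap samples. The rate for $\hat\theta$ is also assumed by \cite{Pouzo}. It holds under standard conditions for an estimator based on a fixed number of identifying moments. We do not claim it for the GEL estimator that uses all $d$ moments, whose bias grows with $d$.

\section{Proof of Theorems \ref{t:main}--\ref{t:inf}}\label{sec:proof}

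The lemmas of this section are proved in Appendix \ref{app:lem}. Put
\[
\gamma=d/n,\qquad \delta=\gamma/\sqrt n.
\]

\textbf{Conventions.} Call a law \emph{admissible} if it has mean zero, identity covariance and the moment bounds of Assumption \ref{a:data}. We enlarge the constants so that the law $P_1$ of $Z$, the law $P_0$ of $\omega Z$, and their mixtures are admissible. A \emph{point} is $n^{-1/2}$ times a random vector with an admissible law.

For deterministic $B$ we write $A\prec B$, or $A=\Op(B)$, if for all $p$ and $\eta>0$ we have $(E\|A\|^p)^{1/p}\le n^\eta B$ for large $n$, uniformly over admissible laws and indices. This relation is preserved by sums, products, conditional expectations and maxima of $n$ terms. Since $\gamma\le n^{-\varepsilon}$, a positive power of $\gamma$ absorbs the factor $n^\eta$. In particular $\Op(n\delta)=\Op(\sqrt{d\gamma})$ is $o(\sqrt d)$. An event is \emph{negligible} if its probability is $O(n^{-J})$ for all $J$. All variables below have polynomially bounded moments, so we discard negligible events without comment.

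If a point $x$ is independent of a vector $w$ and a matrix $B$, then by Minkowski's inequality and the singular value decomposition, the conditional $L^p$ norms of
\begin{align}\label{eq:fresh}
w^Tx,\quad \|Bx\|,\quad x^TBx\qquad\text{are}\qquad O\Big(\frac{\|w\|}{\sqrt n}\Big),\quad O\Big(\frac{\|B\|_F}{\sqrt n}\Big),\quad O\Big(\frac{\|B\|_*}{n}\Big).
\end{align}
For a scalar variable $c$, the Bessel and Cauchy--Schwarz inequalities give
\begin{align}\label{eq:bessel}
\|E[cZ]\|^2\le Ec^2,\qquad\|E[cZZ^T]\|^2\le C_4Ec^2,\qquad\|E[cZZ^T]\|_F^2\le E[c^2\|Z\|^2].
\end{align}
For a statistic $F$ of independent points, let $F^{(j)}$ be its value when $x_j$ is omitted, and let $D_jF=F-F^{(j)}$. Burkholder's inequality gives, for $p\ge2$,
\begin{align}\label{eq:burk}
\|F-EF\|_{L^p}^2\le C(p)\sum_j\|D_jF\|_{L^p}^2.
\end{align}

A \emph{sample} consists of between $n-3$ and $n$ i.i.d.\ points $x_i$. With $S=\sum x_i$ and $M=\sum x_ix_i^T$,
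\begin{align}\label{eq:basic}
\max_i\|x_i\|\prec\sqrt\gamma,\qquad\|S\|\prec\sqrt d,\qquad\|M-I\|\prec\sqrt\gamma.
\end{align}
The first two bounds follow from \eqref{eq:fresh} and \eqref{eq:burk}. For the third, truncate at $\|x_i\|^2\le n^\eta\gamma$ and use the matrix Bernstein inequality \citep{Tropp}: independent centered symmetric matrices with $\|Y_i\|\le R$ and $\|\sum EY_i^2\|\le\sigma^2$ satisfy $P(\|\sum Y_i\|\ge r)\le2d\exp\{-r^2/(2\sigma^2+2Rr/3)\}$. Here $R$ and $\sigma^2$ are $O(n^\eta\gamma)$. So outside a negligible event $\|M-I\|\le1/2$, and then
\begin{align}\label{eq:frame}
\Big\|\sum c_ix_i\Big\|\le2\|c\|\quad\text{and}\quad\sum(w^Tx_i)^2\le4\|w\|^2\qquad\text{for all }c,w.
\end{align}

We change $\ell$ outside a neighborhood of $0$ so that it is smooth on $\mathbb R$, with $-2\le\ell''\le-1/2$ and $\ell''$ constant outside a compact set. If $\|M-I\|\le1/2$, the function $L(\lambda)=\sum\ell(\lambda^Tx_i)$ has Hessian between $-3I$ and $-I/4$. We then let $\lambda$ be its maximizer and put
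\[
T=2L(\lambda),\qquad u_i=\lambda^Tx_i,\qquad H=-\sum f'(u_i)x_ix_i^T,\qquad G=H^{-1}.
\]
Otherwise we put $\lambda=0$, $T=0$ and $H=G=I$. Note that $\|\lambda\|\le4\|S\|\prec\sqrt d$.

Equation \eqref{eq:psi} now has a unique solution for all $\xi\in\mathbb R$ and $\tau\ge0$, with $|\psi|\le|f(\xi)|$. Let $m(\xi,\tau)=\ell(\xi+\tau\psi)-\tau\psi^2/2$. Differentiation gives
\begin{align}\label{eq:deriv}
\psi_\xi=\frac{f'(\xi+\tau\psi)}{1-\tau f'(\xi+\tau\psi)},\qquad\psi_\tau=\psi\psi_\xi,\qquad m_\xi=\psi,\qquad m_\tau=\frac{\psi^2}2.
\end{align}
Thus $\psi$ and $m$ are \emph{tame}, meaning that all their derivatives exist and grow at most polynomially.

\begin{lemma}\label{l:add}
Add an independent point $x$ to a sample, and mark the new statistics by $+$. Put $\xi=\lambda^Tx$, $\tau=x^TGx$, $\zeta_i=x_i^TGx$ and $\psi=\psi(\xi,\tau)$. Then $\xi\prec\sqrt\gamma$, $\tau\prec\gamma$, $\zeta_i\prec\sqrt{\gamma/n}$, and
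\begin{align}
\lambda^+&=\lambda+\psi Gx+\Op(\delta),\label{eq:addl}\\
T^+&=T+2m(\xi,\tau)+\Op(\delta),\label{eq:addT}\\
H^+&=H-f'(x^T\lambda^+)xx^T+\sum c_ix_ix_i^T,\label{eq:addH}
\end{align}
where $c_i=-\psi f''(u_i)\zeta_i+e_i$ and the vector $e=(e_i)$ satisfies $\|e\|\prec\delta$.
\end{lemma}

In particular $x^T\lambda^+=\xi+\tau\psi+\Op(\delta)$, so by exchangeability $\max_i|u_i|\prec\sqrt\gamma$. Outside a negligible event, $\lambda$ is therefore a local, hence global, maximizer for the original criterion. So $T$ agrees with $T_n$ for the points $Z_i/\sqrt n$, and with $T_n^*$ for the points $\omega_iZ_i/\sqrt n$. We identify them from now on.

\begin{lemma}\label{l:fluct}
(i) $\|\lambda-S\|\prec\sqrt{d\gamma}$, and $T=ET+U+\Op(n\delta)$ with $U=\sum_{i\ne j}x_i^Tx_j$.

(ii) Let $U_n$ and $U_n^*$ be the values of $U$ for the original and the weighted data. Then $U_n/\sqrt{2d}$ converges in law to $N$, and so does $U_n^*/\sqrt{2d}$ conditionally on the data, in probability.
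\end{lemma}

By P\'olya's theorem, \eqref{eq:shift1} and \eqref{eq:shift2} hold with $\Delta_n=ET_n-ET_n^*$, both expectations being unconditional. It remains to compute this number.

\bigskip
\textbf{The law of $(\xi,\tau)$.} Take a sample of $n-1$ points from an admissible law $Q$, and an independent point $x=Z/\sqrt n$ with any admissible law. Put
\[
b=E\lambda/\sqrt n,\qquad\Lambda=\Cov(\lambda),\qquad\bar G=EG,
\]
and define four functions of $x$:
\[
\mu=b^TZ,\qquad v=x^T\Lambda x,\qquad t=x^T\bar Gx,\qquad\rho=\|x\|^2.
\]
The first two are the conditional mean and variance of $\xi$. So $\mu\prec\sqrt\gamma$ and $v,t,\rho\prec\gamma$. For tame $h$ let
\[
F_h(\mu,v,t)=E_N[h(\mu+\sqrt vN,t)],\qquad\av h=F_h(\mu,v,t),\qquad\av h_0=F_h(0,v,t).
\]
The function $F_h$ is tame, because $\partial_vF_h=\frac12F_{h_{\xi\xi}}$.

\begin{lemma}\label{l:gauss}
For tame $h$, uniformly over deterministic matrices with $\|B\|\le1$,
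\begin{align}
x^TBGx&=x^TB\bar Gx+\Op(\delta),\label{eq:g1}\\
E[x^TB(\lambda-E\lambda)\,h(\xi,t)\mid x]&=x^TB\Lambda x\;E[h_\xi(\xi,t)\mid x]+\Op(\delta),\label{eq:g2}\\
E[h(\xi,\tau)\mid x]&=\av h+\Op(\delta).\label{eq:g3}
\end{align}
\end{lemma}

Combining this lemma with the first order condition gives the announced system.

\begin{lemma}\label{l:eq}
Let $\bar H=-E_Q[\av{\psi_\xi}ZZ^T]$ and $W=E_Q[\av{\psi^2+\psi_\xi}ZZ^T]$. Then
\[
E_Q[\av\psi Z]\prec\delta,\qquad t=x^T\bar H^{-1}x+\Op(\delta),\qquad v-t=x^T\bar H^{-1}W\bar H^{-1}x+\Op(\delta).
\]
\end{lemma}

\begin{lemma}\label{l:solve}
Suppose the order of $s$ is at least $k\ge0$. Put $K=E_Q[\rho^kZZ^T]$ and $\phi=p_{k+1}\rho^{k+1}+q_kx^TKx$. Then $t=\rho+\Op(\gamma^2+\delta)$, and up to errors $\Op(\gamma^{k+2}+\delta)$,
\[
v-t=q_kx^TKx,\qquad\av\psi_0=1+\phi,\qquad b=E_Q[\phi Z].
\]
\end{lemma}

\bigskip
\textbf{Interpolation.} Let $P_\nu=(1-\nu)P_0+\nu P_1$. The mean of $T$ under $P_\nu^{\otimes n}$ is a polynomial in $\nu$. By symmetry, its derivative is $n$ times the integral of $T^+-T$, with the first $n-1$ points drawn from $P_\nu$ and the last integrated against $P_1-P_0$. So \eqref{eq:addT} and \eqref{eq:g3}, with $Q=P_\nu$, give
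\begin{align}\label{eq:interp}
\Delta_n=2n\int_0^1\big(E_{P_1}\av m-E_{P_0}\av m\big)\,d\nu+\Op(n\delta).
\end{align}

\begin{proof}[Proof of Theorem \ref{t:main}]
(i) Here $P_0$ is the symmetrization of $P_1$. Even functions have the same mean under every $P_\nu$. Hence $\phi=n^{-k-1}\chi(Z)$ for all $\nu$, and $E_{P_\nu}[\phi Z]=\nu\beta$, where $\beta=n^{-k-1}E_{P_1}[\chi(Z)Z]$. By \eqref{eq:fresh} and \eqref{eq:bessel},
\begin{align}\label{eq:beta}
\|\beta\|=O(\gamma^{k+1}).
\end{align}
The integrand in \eqref{eq:interp} is the $P_1$-mean of the odd part of $\av m$. Since $\mu$ is odd in $x$, while $v$ and $t$ are even, this odd part is
\[
\tfrac12\{F_m(\mu,v,t)-F_m(-\mu,v,t)\}=\mu\av\psi_0+\Op(\|b\|^3).
\]
By Lemma \ref{l:solve}, $b=\nu\beta$ and $E_{P_1}[\av\psi_0Z]=\beta$, up to $\Op(\gamma^{k+2}+\delta)$. The integrand is therefore $\nu\|\beta\|^2+\Op(\gamma^{2k+3}+\delta)$, and
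\[
\Delta_n=n\|\beta\|^2+\Op(n\gamma^{2k+3}+n\delta).
\]
This proves \eqref{eq:main}.

(ii) We have $n\gamma^{2k+2}/\sqrt d=(d^{4k+3}/n^{4k+2})^{1/2}$, so sufficiency follows from \eqref{eq:beta}. For the converse let $\sigma$ be a Rademacher variable, let $Y\sim N(0,I_{d-1})$ be independent of it, and for fixed $c\in(0,1)$ put
\[
R=1+c\sigma,\qquad Z=(\sigma,\sqrt R\,Y).
\]
This law has mean zero, identity covariance and uniformly sub-Gaussian projections. Also $\|Z\|^2/d\to R$ in every $L^p$. The matrix $E[\|Z\|^{2k}ZZ^T]$ is diagonal; its first entry is $O(d^k)$ and the others equal $d^k(ER^{k+1}+o(1))$. Only the first coordinate of $\beta$ is nonzero, and after division by $\gamma^{k+1}$ it converges to
\[
\varphi(c)=p_{k+1}E[\sigma R^{k+1}]+q_k\,c\,E[R^{k+1}].
\]
This polynomial satisfies $\varphi'(0)=(k+1)p_{k+1}+q_k$ and $\varphi(1)=2^k(p_{k+1}+q_k)$. These numbers cannot both vanish, since $(p_{k+1},q_k)\ne(0,0)$ and $q_0=0$. Choose $c$ with $\varphi(c)\neq0$; for EL, $\varphi(c)=-c(1-c^2)$. Then
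\[
\Delta_n/\sqrt d=(\varphi(c)^2+o(1))\,(d^{4k+3}/n^{4k+2})^{1/2}+o(1),
\]
and the remaining claims follow from \eqref{eq:shift1} and \eqref{eq:shift2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:weights}]
Apply Lemma \ref{l:solve} with $k=0$. Up to $\Op(\gamma^2+\delta)$, both $v$ and $t$ equal $\rho$, and
\[
b=p_1\{\nu+(1-\nu)E\omega^3\}\,E_{P_1}[\rho Z].
\]
In particular $\mu\prec\gamma$. By \eqref{eq:deriv},
\begin{align}\label{eq:Fm}
\partial_\mu F_m(0,\tau,\tau)=1+\Psi_1(\tau),\qquad\frac{d}{d\tau}F_m(0,\tau,\tau)=\tfrac12\Psi_2(\tau),
\end{align}
where $\Psi_1$ and $\Psi_2$ now denote tame functions with the Taylor series of Section \ref{sec:pre}. Expand $F_m$ to second order at the origin. The terms in $\mu$, $v$, $t$ and $\mu^2$ form a polynomial of degree two in $x$, which has the same mean under $P_0$ and $P_1$. By \eqref{eq:Fm}, the other terms add up to $p_1\mu\rho+q_1\rho^2/4+\Op(\gamma^3+\delta)$. So the integrand in \eqref{eq:interp} is
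\[
p_1(1-E\omega^3)\,b^TE_{P_1}[\rho Z]+\tfrac14q_1(1-E\omega^4)E_{P_1}[\rho^2]+\Op(\gamma^3+\delta).
\]
Integrating over $\nu$ gives the stated shift, whose leading terms are $O(d^2/n)$. For EL we have $p_1=0$ and $q_1=1$, and the last claim follows from $E\|Z\|^4\ge d^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:inf}]
For $s_\infty$, Lemma \ref{l:solve} applies with $\phi=0$ and $k$ so large that $\gamma^k\le\delta$. Thus $\mu\prec\delta$ and $v-t\prec\delta$. By \eqref{eq:Fm}, $F_m(0,\tau,\tau)$ vanishes to infinite order at $0$. Hence $\av m=F_m(0,t,t)+\Op(\delta)\prec\delta$, and \eqref{eq:interp} gives $ET_{n,\infty}-ET^*_{n,\infty}=o(\sqrt d)$. This is the first claim. The variable $U$ in Lemma \ref{l:fluct} does not depend on the criterion, so $T_n^\dagger=ET_n+U_n^*+o_P(\sqrt d)$. The second claim follows from Lemma \ref{l:fluct}(ii).
\end{proof}

\section{Discussion}\label{sec:disc}

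\textbf{Use of the Results.} With many moment conditions, the theory recommends EL with Rademacher weights among the standard options. This combination needs no tuning and no estimated correction. The thresholds in Theorem \ref{t:main} are worst-case statements. For a particular law, \eqref{eq:main} shows that the leading obstruction is a correlation between the moment vector and even functions of it, such as its length.

\bigskip
\textbf{Open Cases.} The bounds on projections are used to discard terms such as $\sum_i|\zeta_i|^3$. For spline bases these terms are larger, and we do not expect the same thresholds. Our results also leave open the window between $n^{1-\varepsilon}$ and $n$, and the statistic minimized over $\theta$ when the minimizer is not $\sqrt n$-consistent.

\begin{thebibliography}{99}
\bibitem[Arellano and Bond(1991)]{AB} Arellano, M. and Bond, S. (1991). Some tests of specification for panel data. \emph{Review of Economic Studies}, \textbf{58}, 277--297.
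\bibitem[Boot and Ligtenberg(2023)]{BootLig} Boot, T. and Ligtenberg, J.~W. (2023). Identification- and many instrument-robust inference via invariant moment conditions. arXiv:2303.07822.
\bibitem[Carbery and Wright(2001)]{CW} Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters}, \textbf{8}, 233--248.
\bibitem[Chatterjee(2008)]{Chatterjee} Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability}, \textbf{36}, 1584--1610.
\bibitem[Chen et~al.(2009)]{CPQ} Chen, S.~X., Peng, L. and Qin, Y.-L. (2009). Effects of data dimension on empirical likelihood. \emph{Biometrika}, \textbf{96}, 711--722.
\bibitem[Corcoran(1998)]{Corcoran} Corcoran, S.~A. (1998). Bartlett adjustment of empirical discrepancy statistics. \emph{Biometrika}, \textbf{85}, 967--972.
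\bibitem[Davidson and Flachaire(2008)]{DF} Davidson, R. and Flachaire, E. (2008). The wild bootstrap, tamed at last. \emph{Journal of Econometrics}, \textbf{146}, 162--169.
\bibitem[DiCiccio et~al.(1991)]{DHR} DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. \emph{Annals of Statistics}, \textbf{19}, 1053--1061.
\bibitem[Donald et~al.(2003)]{DIN} Donald, S., Imbens, G. and Newey, W. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics}, \textbf{117}, 55--93.
\bibitem[Efron(1979)]{Efron} Efron, B. (1979). Bootstrap methods: another look at the jackknife. \emph{Annals of Statistics}, \textbf{7}, 1--26.
\bibitem[El~Karoui(2018)]{EK} El~Karoui, N. (2018). On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probability Theory and Related Fields}, \textbf{170}, 95--175.
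\bibitem[El~Karoui et~al.(2013)]{EKetal} El~Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{PNAS}, \textbf{110}, 14557--14562.
\bibitem[Fang and Koike(2024)]{FangKoike} Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. \emph{Annals of Applied Probability}, \textbf{34}. arXiv:2009.00339.
\bibitem[Hall(1984)]{Hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{Journal of Multivariate Analysis}, \textbf{14}, 1--16.
\bibitem[He et~al.(2021)]{He} He, Y., Meng, B., Zeng, Z. and Xu, G. (2021). On the phase transition of Wilks' phenomenon. \emph{Biometrika}, \textbf{108}, 741--748.
\bibitem[Hjort et~al.(2009)]{HMV} Hjort, N., McKeague, I. and Van~Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Annals of Statistics}, \textbf{37}, 1079--1111.
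\bibitem[Newey and Smith(2004)]{NS} Newey, W. and Smith, R. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica}, \textbf{72}, 219--255.
\bibitem[Owen(1990)]{Owen} Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Annals of Statistics}, \textbf{18}, 90--120.
\bibitem[Pan and Zhou(2011)]{PanZhou} Pan, G. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. \emph{Annals of Applied Probability}, \textbf{21}, 1860--1910.
\bibitem[Portnoy(1988)]{Portnoy} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Annals of Statistics}, \textbf{16}, 356--366.
\bibitem[Pouzo(2015)]{Pouzo} Pouzo, D. (2015). Bootstrap consistency for quadratic forms of sample averages with increasing dimension. \emph{Electronic Journal of Statistics}, \textbf{9}. arXiv:1411.2701.
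\bibitem[Shen and Xu(2026)]{ShenXu} Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.
\bibitem[Smith(1997)]{Smith} Smith, R. (1997). Alternative semi-parametric likelihood approaches to generalised method of moments estimation. \emph{Economic Journal}, \textbf{107}, 503--519.
\bibitem[Spokoiny and Zhilova(2015)]{SZ} Spokoiny, V. and Zhilova, M. (2015). Bootstrap confidence sets under model misspecification. \emph{Annals of Statistics}, \textbf{43}, 2653--2675.
\bibitem[Tropp(2012)]{Tropp} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, \textbf{12}, 389--434.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas in Section \ref{sec:proof}}\label{app:lem}

\begin{proof}[Proof of Lemma \ref{l:add}]
The bounds on $\xi$, $\tau$ and $\zeta_i$ follow from \eqref{eq:fresh} and \eqref{eq:basic}, and they imply $\psi=1+\Op(\sqrt\gamma)$. Let $\tilde\lambda=\lambda+\psi Gx$. By \eqref{eq:psi}, $f(x^T\tilde\lambda)=\psi$. Since $\sum f(u_i)x_i=0$ and $\sum f'(u_i)\zeta_ix_i=-x$,
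\[
\nabla L^+(\tilde\lambda)=\sum\{f(u_i+\psi\zeta_i)-f(u_i)-f'(u_i)\psi\zeta_i\}x_i.
\]
By \eqref{eq:frame} its norm is $O(\psi^2(\sum\zeta_i^4)^{1/2})\prec\delta$. Strong concavity gives $\|\lambda^+-\tilde\lambda\|\prec\delta$, which is \eqref{eq:addl}, and also $L^+(\lambda^+)-L^+(\tilde\lambda)\prec\delta^2$. Next,
\[
L^+(\tilde\lambda)=L(\lambda)-\tfrac12\psi^2\tau+\ell(\xi+\tau\psi)+O\Big(\sum|\psi\zeta_i|^3\Big),
\]
and the last term is $\Op(\sqrt\gamma\,\delta)$. This proves \eqref{eq:addT}. Finally, \eqref{eq:addH} holds with $c_i=f'(u_i)-f'(x_i^T\lambda^+)$. Taylor's theorem gives $e_i=O(\psi^2\zeta_i^2+|x_i^T(\lambda^+-\tilde\lambda)|)$, so $\|e\|\prec\delta$ by \eqref{eq:frame}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:fluct}]
(i) The first order condition reads $0=S-M\lambda+\sum O(u_i^2)x_i$. Since $u_i\prec\sqrt\gamma$, \eqref{eq:basic} and \eqref{eq:frame} give $\|\lambda-S\|\prec\sqrt{d\gamma}$. We have $m(\xi,\tau)=\xi+\Op(\gamma)$, so by \eqref{eq:addT} and \eqref{eq:fresh},
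\[
D_j(T-U)=2x_j^T(\lambda^{(j)}-S^{(j)})+\Op(\gamma)\prec\gamma.
\]
Now use \eqref{eq:burk}, $EU=0$ and $\sqrt n\gamma=n\delta$.

(ii) We use Theorem 1 of \cite{Hall}. For a symmetric degenerate kernel $h$, let $\tilde h(y,y')=E[h(Y,y)h(Y,y')]$. If $E\tilde h^2+n^{-1}Eh^4=o((Eh^2)^2)$, then $\sum_{i<j}h(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $n^2Eh^2/2$. For $h=Z_1^TZ_2$ we have $Eh^2=E\tilde h^2=d$ and $Eh^4=O(d^2)$, which settles $U_n$.

Let $U_n^{**}$ be built from a second, independent set of weights $\omega_i'$. The kernel $(c\,\omega_1\omega_2+c'\omega_1'\omega_2')Z_1^TZ_2$ has $Eh^2=(c^2+c'^2)d$, $E\tilde h^2=(c^4+c'^4)d$ and $Eh^4=O(d^2)$. Hence $(U_n^*,U_n^{**})/\sqrt{2d}$ converges to a pair of independent standard normal variables. Expanding the square shows that $E|E^*e^{\mathrm irU_n^*/\sqrt{2d}}-e^{-r^2/2}|^2\to0$ for each $r$, which proves the claim.
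\end{proof}

\begin{proof}[Proof of Lemma \ref{l:gauss}]
\textsc{Step 1: stable matrices.} Let $A$ be a matrix statistic of at most $2n$ independent points, all independent of $x$. Call $A$ \emph{stable} if, for every index $l$,
\[
\|A\|\prec1,\qquad\|D_lA\|_F\prec\gamma,\qquad x^TB_1(D_lA)B_2x\prec\gamma/n.
\]
The last bound is required for all matrices $B_1,B_2\prec1$ that are functions of the points other than $x_l$ and $x$. By \eqref{eq:burk}, applied given $x$, a stable matrix satisfies
\begin{align}\label{eq:stable}
x^TAx=x^TE[A]x+\Op(\delta).
\end{align}
Bounded deterministic matrices are stable. Products of stable matrices are stable, and so are inverses with norm $\prec1$. To see this, write
\begin{align*}
D_l(AA')&=(D_lA)A'^{(l)}+A^{(l)}D_lA'+(D_lA)(D_lA'),\\
D_l(A^{-1})&=-J(D_lA)J+J(D_lA)A^{-1}(D_lA)J,\qquad J=(A^{(l)})^{-1}.
\end{align*}
Terms with one difference are covered by the definition. In the terms with two differences, each difference applied to $B_1^Tx$ or $B_2x$ (with the factor $J$, if present) has norm $\prec\gamma/\sqrt n$ by \eqref{eq:fresh}. These terms therefore contribute $\Op(\gamma^2/n)$.

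\medskip
\textsc{Step 2: $H$ and $G$ are stable.} Apply \eqref{eq:addH} with $x_l$ as the added point, and write $\psi_l$ for the corresponding value of $\psi$. We have $\|c\|\prec\sqrt\gamma$. By \eqref{eq:frame}, $\|\sum c_ix_ix_i^T\|_F\le2(\sum c_i^2\|x_i\|^2)^{1/2}\prec\gamma$, so $\|D_lH\|_F\prec\gamma$.

Let $\pi_i=(x^TB_1x_i)(x_i^TB_2x)$. As $x$ is independent of everything else, $\pi_i\prec\gamma/n$ and $\|\pi\|\prec\delta$. Then
\[
x^TB_1(D_lH)B_2x=O(|\pi_l|)-\psi_l\,x_l^Tw+\sum_{i\ne l}e_i\pi_i,\qquad w=G^{(l)}\sum_{i\neq l}f''(u_i^{(l)})\pi_ix_i.
\]
The vector $w$ is independent of $x_l$, and $\|w\|\prec\delta$ by \eqref{eq:frame}. So $x_l^Tw\prec\gamma/n$. The last sum is $\Op(\delta^2)$. Thus $H$ is stable, and so are $G$ and $BG$. Now \eqref{eq:stable} gives \eqref{eq:g1}.

\medskip
\textsc{Step 3: a third stable matrix.} Take two samples from $Q$, which may overlap, and mark the statistics of the second by a prime. For a fresh point $z$ from $Q$ put $\psi(z)=\psi(\lambda^Tz,z^TGz)$, and define $\psi'(z)$ likewise. We claim that
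\[
V=nE_z[\psi(z)\psi'(z)zz^T]
\]
is stable. By \eqref{eq:bessel}, $\|V\|\prec1$. Suppose $x_l$ belongs to the first sample. By \eqref{eq:addl} and \eqref{eq:fresh}, $D_l(\lambda^Tz)=\psi_lx_l^TG^{(l)}z+\Op(\gamma/n)$, and the main term is $\Op(\sqrt{\gamma/n})$. By Step 2, $D_l(z^TGz)\prec\gamma/n$. The same holds for the second sample. Hence, by Taylor's theorem, $c(z)=D_l\{\psi(z)\psi'(z)\}$ satisfies
\[
c(z)=\psi_l\,\kappa(z)\,x_l^TG^{(l)}z+\psi_l'\,\kappa'(z)\,x_l^TG'^{(l)}z+\Op(\gamma/n).
\]
Here $\kappa,\kappa'\prec1$ do not depend on $x_l$, and a term is absent if $x_l$ is not in the corresponding sample. In particular $c(z)\prec\sqrt{\gamma/n}$, and \eqref{eq:bessel} gives $\|D_lV\|_F\prec\gamma$.

Let $\pi(z)=(x^TB_1z)(z^TB_2x)\prec\gamma/n$, so that $x^TB_1(D_lV)B_2x=nE_z[c(z)\pi(z)]$. The vector $nE_z[\kappa(z)\pi(z)z]$ is independent of $x_l$, and its norm is $\prec\delta$ by \eqref{eq:bessel}. So the first term of $c(z)$ contributes $\Op(\gamma/n)$, and likewise the second. The remainder contributes $\Op(\gamma^2/n)$. This proves the claim.

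\medskip
\textsc{Step 4: proof of \eqref{eq:g2}.} Condition on $x$ and put $F=x^TB\lambda$. For given $j$, let the primed sample be obtained by replacing the points after $x_j$ with independent copies. The martingale decomposition of $F$ gives
\[
\Cov(F,h(\xi,t)\mid x)=\sum_jE\big[\Cov_j\big(D_jF',D_jh(\xi,t)\big)\mid x\big],
\]
where $\Cov_j$ integrates over $x_j$ only. By \eqref{eq:addl} and \eqref{eq:fresh},
\begin{align*}
D_jF'&=\psi_j'\,x^TBG'^{(j)}x_j+\Op(\gamma/n),\\
D_jh(\xi,t)&=h_\xi(\xi^{(j)},t)\,\psi_j\,x_j^TG^{(j)}x+\Op(\gamma/n).
\end{align*}
The main terms are $\Op(\sqrt{\gamma/n})$. Their means over $x_j$ are $\Op(\sqrt\gamma/n)$ by \eqref{eq:bessel} and \eqref{eq:fresh}, because $Ex_j=0$ and $\psi_j-1,\psi_j'-1\prec\sqrt\gamma$. Let $V$ be the matrix of Step 3 for the two samples without $x_j$. Then
\[
n\Cov_j\big(D_jF',D_jh(\xi,t)\big)=h_\xi(\xi^{(j)},t)\;x^TBG'^{(j)}VG^{(j)}x+\Op(\delta).
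\]
The matrix on the right is stable. So we may replace it by its expectation, and then $\xi^{(j)}$ by $\xi$, at a cost $\Op(\delta)$. Summing over $j$, we find a deterministic matrix $\tilde\Lambda$, not depending on $h$, such that
\[
\Cov(F,h(\xi,t)\mid x)=x^TB\tilde\Lambda x\;E[h_\xi(\xi,t)\mid x]+\Op(\delta).
\]
The choice $h=\xi$ shows that $x^TB\tilde\Lambda x=x^TB\Lambda x+\Op(\delta)$. This proves \eqref{eq:g2}.

\medskip
\textsc{Step 5: proof of \eqref{eq:g3}.} With $B=I$ and $h=\xi^j$, \eqref{eq:g2} becomes
\[
E[\xi^{j+1}\mid x]=\mu E[\xi^j\mid x]+jvE[\xi^{j-1}\mid x]+\Op(\delta).
\]
Without the error term this is the recursion for the moments of $\mu+\sqrt vN$. So each conditional moment of $\xi$ agrees with the Gaussian one up to $\Op(\delta)$. By \eqref{eq:g1}, $h(\xi,\tau)=h(\xi,t)+\Op(\delta)$. Expand $h(\cdot,t)$ at $0$ to a fixed degree $J$ with $\gamma^{J/2}\le\delta$. Since $\xi$ and $\mu+\sqrt vN$ are both $\Op(\sqrt\gamma)$, the remainders are $\Op(\delta)$, and \eqref{eq:g3} follows.
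\end{proof}

\begin{proof}[Proof of Lemma \ref{l:eq}]
First let $x$ come from $Q$, so that the $n$ points of the enlarged sample are exchangeable. Put $u=x^T\lambda^+$. By Lemma \ref{l:add}, $f(u)=\psi(\xi,\tau)+\Op(\delta)$. Taking expectations in the first order condition $\sum f(u_i^+)x_i=0$ gives $E[f(u)Z]\prec\delta$. By \eqref{eq:g3} and \eqref{eq:bessel}, $E_Q[\av\psi Z]\prec\delta$.

Next fix $B$ with $\|B\|\le1$. From $\tr B=\tr(BG^+H^+)$ and exchangeability,
\[
\tr B=-nE[f'(u)\,x^TBG^+x]+\Op(n\delta).
\]
In \eqref{eq:addH}, $\|\sum c_ix_ix_i^T\|\le4\max|c_i|\prec\sqrt{\gamma/n}$. The Sherman--Morrison formula then gives $x^TBG^+x=x^TBGx/(1-\tau f'(u))+\Op(\delta)$. By \eqref{eq:deriv}, \eqref{eq:g1} and \eqref{eq:g3},
\[
\tr B=-nE_Q[\av{\psi_\xi}\,x^TB\bar Gx]+\Op(n\delta)=\tr(B\bar G\bar H)+\Op(n\delta).
\]

Finally, take the inner product of the first order condition with $B(\lambda^+-E\lambda)$. Using exchangeability, \eqref{eq:addl} and Lemma \ref{l:gauss},
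\begin{align*}
0&=nE[\psi(\xi,t)\,x^TB(\lambda-E\lambda)]+nE[\psi(\xi,\tau)^2\,x^TBGx]+\Op(n\delta)\\
&=-\tr(B\Lambda\bar H)+\tr\big(B\bar G(\bar H+W)\big)+\Op(n\delta).
\end{align*}
By duality, $\bar G\bar H-I$ and $\Lambda\bar H-\bar G(\bar H+W)$ have nuclear norm $\prec n\delta$. By \eqref{eq:bessel}, $\|\bar H-I\|$ and $\|W\|$ are $\prec\sqrt\gamma$. Hence $\bar G-\bar H^{-1}$ and $\Lambda-\bar G-\bar H^{-1}W\bar H^{-1}$ also have nuclear norm $\prec n\delta$. The formulas for $t$ and $v-t$ now follow from \eqref{eq:fresh}, for any admissible law of $x$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:solve}]
We use \eqref{eq:bessel} throughout. At the origin $F_\psi=1$, $\partial_\mu F_\psi=-1$ and $\partial_vF_\psi=a_2$. Since $\mu\prec\|b\|$, we have $\av\psi=\av\psi_0-\mu+\Op((\|b\|+\gamma)\|b\|)$. The first equation of Lemma \ref{l:eq} thus gives
\begin{align}\label{eq:b}
b=E_Q[(\av\psi_0-1)Z]+\Op\big((\|b\|+\gamma)\|b\|+\delta\big).
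\end{align}
We know that $\|b\|\prec\sqrt\gamma$ and $\av\psi_0-1\prec\gamma$. So the terms in $\|b\|$ on the right can be absorbed, and $\|b\|\prec\gamma$. It follows that $\|\bar H-I\|\prec\gamma$. By Lemma \ref{l:eq},
\begin{align}\label{eq:tv}
t=\rho+\Op(\gamma^2+\delta),\qquad v-t=x^TWx+\Op(\gamma^2\|W\|+\delta).
\end{align}
Expanding around $(0,t,t)$ gives
\begin{align}
\av\psi_0-1&=\Psi_1(t)+(a_2+\Op(\gamma))(v-t),\label{eq:e1}\\
\av{\psi^2+\psi_\xi}&=\Psi_2(t)+\Op(\|b\|+\gamma\|W\|+\delta).\label{eq:e2}
\end{align}
Because the order is at least $k$,
\[
\Psi_1(t)=p_{k+1}\rho^{k+1}+\Op(\gamma^{k+2}+\delta),\qquad\Psi_2(t)=q_k\rho^k+\Op(\gamma^{k+1}+\delta).
\]
Therefore $\|b\|\prec\gamma^{k+1}+\gamma\|W\|+\delta$ and $\|W\|\prec\gamma^k+\|b\|+\gamma\|W\|+\delta$. Absorbing $\gamma\|W\|$ yields $\|W\|\prec\gamma^k+\delta$ and $\|b\|\prec\gamma^{k+1}+\delta$. Now \eqref{eq:e2} gives $W=q_kK+\Op(\gamma^{k+1}+\delta)$. Substitute this into \eqref{eq:tv}, then into \eqref{eq:e1}, and then into \eqref{eq:b}. The three formulas follow, since $a_2q_k=q_k$: either $k=0$ and $q_0=0$, or $p_1=0$ and $a_2=1$.
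\end{proof}

\section{Proof of Theorem \ref{t:spec}}\label{app:spec}

The weighted moment function $\omega g$ also satisfies Assumption \ref{a:g}, so it suffices to treat $T_n$. Fix $r>0$. All bounds below hold for the supremum over $\|\theta-\theta_0\|\le r/\sqrt n$. The symbols $x_i$, $\lambda$, $u_i$ and $S$ refer to $\theta_0$.

Let $y_i=\{g(X_i,\theta)-g(X_i,\theta_0)\}/\sqrt n$, let $Y$ be the matrix with rows $y_i^T$, and let $\Gamma=E[\partial g(X,\theta_0)/\partial\theta^T]$, which has bounded norm. Expand $y_i$ to first order in $\theta$. Each remainder has norm $\prec\sqrt\gamma/n$. As in \eqref{eq:basic}, the matrix with rows $\partial_jg(X_i,\theta_0)^T/\sqrt n$ has norm $\prec1$, and the centered sum of its rows has norm $\prec\sqrt d$. Hence
\[
\|Y\|\prec n^{-1/2},\qquad\|Y\lambda\|\prec\sqrt\gamma,\qquad\sum y_i=\sqrt n\,\Gamma(\theta-\theta_0)+\Op(\sqrt\gamma).
\]
Let $L_\theta$ be the modified objective for the points $x_i+y_i$. It is strongly concave outside a negligible event, and
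\[
\nabla L_\theta(\lambda)=\sum\{f(u_i+\lambda^Ty_i)-f(u_i)\}x_i+\sum f(u_i+\lambda^Ty_i)y_i\prec1.
\]
So its maximizer is within $\Op(1)$ of $\lambda$. The fitted values remain $\Op(\sqrt\gamma)$, the modification of $\ell$ has no effect, and $T_n(\theta)=2L_\theta(\lambda)+\Op(1)$. Since $\sum(f(u_i)-1)^2\prec d$, Lemma \ref{l:fluct}(i) gives
\begin{align*}
L_\theta(\lambda)-L(\lambda)&=\sum f(u_i)\lambda^Ty_i+\Op(\gamma)=\lambda^T\sum y_i+\Op(\sqrt{d\gamma})\\
&=\sqrt n\,S^T\Gamma(\theta-\theta_0)+\Op(\sqrt{d\gamma}).
\end{align*}
As $\Gamma^TS\prec1$, we conclude that $T_n(\theta)-T_n(\theta_0)\prec1+\sqrt{d\gamma}$ outside a negligible event. This is $o_P(\sqrt d)$ by Assumption \ref{a:data}(ii), and $r$ was arbitrary. By Lemma \ref{l:fluct}, errors of this size do not affect the conclusions of Section \ref{sec:main}. \qed

\section{Proof of Proposition \ref{p:imp}}\label{app:imp}

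Let $A$ be Bernoulli$(1/2)$. For $c\in[0,1]$ let $\sigma\in\{\pm1\}$ satisfy $E[\sigma\mid A]=c(2A-1)$, and let $Y\sim N(0,I_{d-1})$ be independent of $(A,\sigma)$. The vector $Z=(\sigma,\sqrt2AY)$ satisfies Assumption \ref{a:data}(i) uniformly in $c$.

The CUE statistic is the squared length of the projection of $\mathbf 1\in\mathbb R^n$ on the span of the columns of the data matrix. Let $\boldsymbol\sigma$ be the first column and $\Pi$ the projection on the span of the others. Then
\[
T_n=\mathbf 1^T\Pi\mathbf 1+\frac{(\mathbf 1^T\boldsymbol\sigma-\mathbf 1^T\Pi\boldsymbol\sigma)^2}{n-\boldsymbol\sigma^T\Pi\boldsymbol\sigma}.
\]
With probability tending to one, $n_1=\sum A_i$ exceeds $d$. Given all $(A_i,\sigma_i)$, the matrix $\Pi$ is then a uniformly distributed projection of rank $d-1$ in the $n_1$ coordinates with $A_i=1$. For $w\in\mathbb R^{n_1}$, the variable $w^T\Pi w$ has mean $(d-1)\|w\|^2/n_1$ and variance at most $2d\|w\|^4/n_1^2$. By polarization, $\mathbf 1^T\Pi\mathbf 1$, $\boldsymbol\sigma^T\Pi\boldsymbol\sigma$ and $\mathbf 1^T\Pi\boldsymbol\sigma$ equal $d$, $d$ and $cd$ up to $O_P(\sqrt n)$. Also $\mathbf 1^T\boldsymbol\sigma=O_P(\sqrt n)$. Hence, uniformly in $c$,
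\[
T_n=d+\frac{c^2d^2}{n-d}+O_P(\sqrt n).
\]
Compare $c=1/2$ with $c=1/2+h/\sqrt n$. For a large fixed $h$, the two laws of $T_n$ are eventually at Kolmogorov distance at least $1/2$. On the other hand, $c$ enters only through the law of $(A,\sigma)$, a smooth family on four points, so the two sequences of laws of the data are mutually contiguous. An estimator consistent under both would, under either one, be within $o_P(1)$ of both distribution functions. This is a contradiction. \qed

\end{document}
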